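# Entropy Analysis of Episodic Meta-Learning: Plain SGD Needs a Near-Optimal Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot learners are often trained in episodes: a ridge regression head is fitted to a few examples of a task, and the representation takes a gradient step on a held-out example. Whether this procedure learns an optimal representation from finitely many tasks has been open even for overparameterized linear representations. In this paper, we show that it does, at a nearly optimal statistical rate. For Gaussian inputs in dimension $d$, we prove that the quantum relative entropy between the task covariance and the Gram matrix of the representation decreases along gradient flow, although the two matrices need not commute. This gives convergence to the optimum from every full-rank initialization. We then show that unmodified SGD on $T$ tasks has excess risk $\tilde O(\sqrt{d/T})$ for any fixed number of shots, including one. No rank, eigengap or initial alignment is assumed, and the representation is not regularized. A lower bound shows that, for $d\le T\le d^3/100$, no algorithm improves this rate by more than logarithmic factors.

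## 1. Introduction

Meta-learning uses many small tasks to prepare a model for new ones (Finn et al., 2017). In a widely used family of methods, the tasks share a representation and only a linear head is adapted (Lee et al., 2019; Raghu et al., 2020). When the head is fitted by ridge regression it has a closed form, and the representation can be trained by differentiating the validation error through it (Bertinetto et al., 2019).

The standard theoretical model has a linear representation and linear regression tasks with Gaussian inputs. In this model, Saunshi et al. (2021) showed that the minimizers of the validation objective keep the subspace of the tasks and discard its complement, even when the representation is as wide as the input. Their simulations indicate that training finds such representations.

Their theorem, however, concerns minimizers of an objective with infinitely many tasks. It does not say whether SGD reaches them, or how many tasks it needs. The closest result on the dynamics is due to Yüksel et al. (2024), who study a head adapted by one gradient step. They assume infinitely many tasks, a small initialization, and a task covariance that is isotropic on its range. They leave finitely many tasks and general covariances open, and identify non-commuting terms in the updates as the obstacle.

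In this paper, we answer both questions for the ridge head. The contributions are as follows.

- We find a Lyapunov function for the gradient flow that is valid for every task covariance and every full-rank initialization. It gives convergence to the optimal representation, with a risk bound that depends only logarithmically on the dimension under a standard initialization.
- We prove that plain SGD reaches excess risk $\epsilon$ with $\tilde O(d/\epsilon^2)$ tasks, although it trains at least $d^2$ parameters and may see only two labels per task. We know of no earlier finite-task guarantee of optimality for this algorithm.
- We prove a lower bound for all algorithms that matches in $d$ and $\epsilon$, up to logarithms.
- We deduce recovery of a $k$-dimensional task subspace from $\tilde O(dk^2)$ tasks. We also extend the risk bound to arbitrary Gaussian inputs after empirical whitening.

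## 2. Background

A task is a random vector $\theta\in\mathbb R^d$. We call $\Sigma:=\mathbb E\,\theta\theta^\top$ the task covariance, and do not require $\theta$ to be centered. An episode consists of $n+1$ examples of one task,
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=x_i^\top\theta+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\qquad i=0,\dots,n,$$
where the inputs, the noises and $\theta$ are independent. Examples $1,\dots,n$ form the support set $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$, and $(x_0,y_0)$ is the query.

For a representation $A\in\mathbb R^{m\times d}$, the head and the validation loss are
$$w(A)=\arg\min_w\ \|XA^\top w-y\|^2+\lambda\|w\|^2,\qquad \ell(A)=\tfrac12\big(w(A)^\top Ax_0-y_0\big)^2 .$$
Episodic training draws a fresh task and episode at every step and sets
$$A_{t+1}=A_t-\eta\nabla\ell_t(A_t).\tag{1}$$
The population minimizers have been described as follows.

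**Theorem 2.1** (from Theorem 5.4 in Saunshi et al., 2021). *Let $m=d$, $\lambda=0$ and $\theta\sim\mathcal N(0,P)$, where $P$ is a projection of rank $k$. If $n/k$ is large enough and $\sigma^2>0$ is small enough, then the row space of every minimizer of $\mathbb E\,\ell$ is the range of $P$.*

Other analyses of training need stronger assumptions. Saunshi et al. (2020) treat a one-dimensional subspace with infinitely many samples per task. Collins et al. (2022) require the width to equal the rank and the initialization to be correlated with the task subspace. Their finite-sample result also needs enough samples for each update to concentrate.

Finite-task guarantees are available for algorithms designed for the linear model. These include spectral and moment methods (Tripuraneni et al., 2021; Sun et al., 2021; Niu et al., 2024). They also include projected descent on a convex surrogate (Denevi et al., 2018), whose bound has a term that does not vanish at fixed $n$. None of these results describes iteration (1).

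## 3. Problem Setup

We consider any $\lambda,\sigma>0$, $n\ge1$ and $m\ge d$. Dividing $A$ by $\sqrt\lambda$, dividing $\theta$ and the labels by $\sigma$, and multiplying $\eta$ by $\sigma^2/\lambda$ reduces the problem to $\lambda=\sigma=1$. We use this normalization throughout. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letters $c,c',c_0,c_1,\dots$ denote positive absolute constants.

The loss depends on $A$ only through $S:=A^\top A$. Define
$$C:=XSX^\top+I,\quad M:=SX^\top C^{-1},\quad a:=M^\top x_0,\quad z:=x_0-X^\top a,\quad u:=X^\top C^{-1}y,$$
and write $C_*,M_*$ for the values of $C,M$ at $S=\Sigma$. The prediction is $a^\top y$. The derivative of $M$ in a symmetric direction $\Delta$ is $(I-MX)\Delta X^\top C^{-1}$, so
$$\nabla\ell(A)=A\hat G,\qquad \hat G:=(a^\top y-y_0)(zu^\top+uz^\top).$$
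With $G=G(S):=\mathbb E\,\hat G$, SGD and the gradient flow $\dot A=-AG$ become
$$S_{t+1}=(I-\eta\hat G_t)S_t(I-\eta\hat G_t),\qquad\qquad \dot S=-(GS+SG).\tag{2}$$

Let $\mathcal L(S):=\mathbb E\,\ell$, and define the excess risk $\mathcal E(S):=\mathcal L(S)-\mathcal L(\Sigma)$. We also need the positive semidefinite bilinear form on symmetric matrices
$$\mathcal B_S(\Delta,\Delta'):=2\,\mathbb E\big[(X\Delta z)^\top C^{-1}(X\Delta' z)\big],\qquad Q(S):=\mathcal B_S(S-\Sigma,S-\Sigma).$$
The following identities are proved in Appendix A.

**Lemma 3.1.** *Let $g:=X(S-\Sigma)z$. For all $S\succeq0$ and symmetric $\Delta$,*
$$\langle G,\Delta\rangle=\mathcal B_S(\Delta,S-\Sigma),\qquad 2\mathcal E(S)=\mathbb E\,g^\top C_*^{-1}g=\mathbb E\,\|(M-M_*)C_*^{1/2}\|_F^2 .$$

In particular, $S=\Sigma$ is optimal. This is the classical optimality of the best linear predictor (see, e.g., Alberti et al., 2021). If $\theta\sim\mathcal N(0,\Sigma)$, then $\mathcal L(\Sigma)$ is the Bayes risk, so $\mathcal E$ is the gap to the best few-shot learner of any kind.

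## 4. Decrease in Relative Entropy

For $S\succ0$, we measure progress by the quantum relative entropy
$$D(S):=\operatorname{Tr}\big(\Sigma\log\Sigma-\Sigma\log S-\Sigma+S\big),$$
with $0\log0=0$. The next theorem is proved in Appendix B.

**Theorem 4.1.** *Let $A_0$ have rank $d$, and put $R:=2D(S_0)+2\operatorname{Tr}\Sigma+1$. The gradient flow exists for all times, and the following hold.*

- *$\frac{d}{dt}D(S_t)\le-2Q(S_t)\le0$, and $\operatorname{Tr}S_t\le R$.*
- *$\mathcal E(S_t)\le nR^2(\log t+4)/t$ for $t\ge2$.*
- *$S_t\to\Sigma$.*

Thus the flow learns the task subspace, erases its complement, and gives each remaining direction its optimal weight. The limit does not depend on $n$, so one-shot training yields a representation that is optimal for every number of shots at test time. For $S_0=I/d$ and bounded $\operatorname{Tr}\Sigma$, we have $R=O(\log 2d)$.

**Remark.** The function $D$ is the usual potential for matrix exponentiated gradient (Tsuda et al., 2005). Factorized gradient flow coincides with that method when the relevant matrices commute (Gunasekar et al., 2017; Amid & Warmuth, 2020; Wu & Rebeschini, 2021), but in general it is not a mirror flow (Li et al., 2022). Here the discrepancy has a sign. In an eigenbasis of $S$,
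$$\frac{d}{dt}D=-2Q+2\sum_{i\ne j}(\kappa_{ij}-1)\,\Sigma_{ij}G_{ij},$$
where $\kappa_{ij}\ge1$ is the ratio of the arithmetic and logarithmic means of two eigenvalues. Reflection symmetry of the inputs forces $\Sigma_{ij}G_{ij}\le0$, so the non-commuting terms can only help.

Substituting a closed-form ridge head and following trace functionals of the features, without fixing their eigenvectors, is a technique that Tirer et al. (2023) used for a training loss in the study of neural collapse. We compare $\mathcal E$ with $Q=\langle G,S-\Sigma\rangle$ in the manner of the weak quasi-convexity of Hardt et al. (2018).

## 5. Analysis of the Finite-Task Regime

We now analyze iteration (1) itself. The only assumption on the tasks is
$$\mathbb E\exp(\|\theta\|^2/B^2)\le2 .\tag{3}$$
It implies $\operatorname{Tr}\Sigma\le B^2$, and it holds for $\theta\sim\mathcal N(0,\Sigma)$ whenever $B^2\ge4\operatorname{Tr}\Sigma$. Our main result is proved in Appendix C.

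**Theorem 5.1.** *Assume (3). Let $A_0$ have rank $d$, let $T\ge\max\{d,2\}$ and $\gamma\in(0,1/2]$, and let*
$$R:=2D(S_0)+2B^2+12,\qquad \Gamma\ge R+\log(ndT/\gamma)+\log(1+\operatorname{Tr}S_0^{-1}).$$
*If $0<\eta\le c_0/(n^2\Gamma^9\sqrt{dT})$, then with probability at least $1-\gamma$ we have $\operatorname{Tr}S_t\le R$ for all $t\le T$, and*
$$\frac1T\sum_{t<T}\mathcal E(S_t)\le\frac{nR^2(\log T+4)}{\eta T}.$$
*For the largest allowed step size, the right side is at most $c_0^{-1}n^3\Gamma^{12}\sqrt{d/T}$.*

**Remark.** Since $D(S_0)\le\operatorname{Tr}S_0+B^2\log(1+B^2\|S_0^{-1}\|)$, the step size can be set without knowing $\Sigma$. Suppose that $B$ and $\operatorname{Tr}S_0$ are bounded and that the smallest eigenvalue of $S_0$ is at least $1/\mathrm{poly}(d)$, as for $S_0=I/d$. Then $\Gamma$ is logarithmic. The bound applies to a uniformly chosen iterate and, by convexity of the squared loss, to the average of the $T$ predictors. It does not depend on the width $m$.

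The rate is optimal in $d$ and $T$ up to logarithms. For an arbitrary predictor $f(X,y,x_0)$, define the excess risk as $\frac12\mathbb E(f-y_0)^2-\mathcal L(\Sigma)$. The following theorem is proved in Appendix D.

**Theorem 5.2.** *Let $d\le T\le d^3/100$. For every algorithm that maps $T$ episodes to a predictor, there is a task distribution $\mathcal N(0,\Sigma)$ with $\operatorname{Tr}\Sigma\le1$ on which its expected excess risk is at least $\frac cn\sqrt{d/T}$.*

Hence, for fixed $n$ and $1/d\lesssim\epsilon\lesssim1$, the number of tasks needed for excess risk $\epsilon$ is $\tilde\Theta(d/\epsilon^2)$, and plain SGD attains it.

We give two consequences, which are proved in Appendix E. The first concerns the representation itself.

**Corollary 5.3.** *Let $\Sigma$ have rank $k$. Let $\Pi_*$ project onto its kernel, and let $\Pi_t$ project onto the span of the $d-k$ bottom eigenvectors of $S_t$. On the event of Theorem 5.1, for all $t\le T$,*
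$$\|\Pi_*S_t\|_F^2+\|\Pi_t\Sigma\|_F^2\le c\,n^3R^4\,\mathcal E(S_t).$$

Suppose that $n$ is fixed and the nonzero eigenvalues of $\Sigma$ are of order $1/k$. For a typical iterate, the mean squared sine of the principal angles between the learned and true subspaces is then $\tilde O(k\sqrt{d/T})$. So $\tilde O(dk^2)$ tasks suffice for any constant accuracy, although training never uses $k$. The testing bound in Appendix D shows that order $dk^2$ is necessary when $k\le d/2$.

The second consequence is that exact isotropy of the inputs is not needed.

**Corollary 5.4.** *In the setting of Theorem 5.1, let the inputs be $\mathcal N(0,\Xi)$ with $\|\Xi-I\|\le\min\{1,\Gamma\sqrt{d/T}\}$. With $\eta=(2n\Gamma)^{-c}/\sqrt{dT}$, the average excess risk under this input law is at most $(2n\Gamma)^{c'}\sqrt{d/T}$ with probability at least $1-\gamma$.*

This covers any nonsingular input covariance $\Xi_0$, with no dependence on its condition number. Whiten the inputs by the sample covariance of $T$ independent unlabeled inputs. If $T$ exceeds a constant times $d+\log(1/\gamma)$, the singular value bounds of Davidson & Szarek (2001) give the hypothesis with probability $1-\gamma$. It then suffices that (3) hold with $2\theta^\top\Xi_0\theta$ in place of $\|\theta\|^2$.

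## 6. Conclusion

We showed that episodic SGD with a ridge head learns an optimal overparameterized linear representation, from a number of tasks that is minimax optimal in dimension and accuracy up to logarithms. The proof rests on a relative entropy that decreases even when the representation and the task covariance do not commute.

Some questions remain. Our upper and lower bounds differ by a polynomial in $n$. The lower bound uses covariances whose rank grows with $T$, and we do not show that SGD attains faster rates at fixed rank. We also do not treat widths below $d$, non-Gaussian inputs, or the one-step head of Yüksel et al. (2024).

## A. Proof of Lemma 3.1 and Auxiliary Bounds

**Proof of Lemma 3.1.** Since $Ca=XSx_0$, we have $XSz=XSx_0-(C-I)a=a$. With $\xi=(\xi_1,\dots,\xi_n)$, the residual is $a^\top y-y_0=-z^\top\theta+a^\top\xi-\xi_0$. Hence
$$\mathbb E[(a^\top y-y_0)\,y\mid X,x_0]=a-X\Sigma z=g .$$
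The first identity follows because $\langle\hat G,\Delta\rangle=2(a^\top y-y_0)(X\Delta z)^\top C^{-1}y$.

Given the inputs, the expected loss is a quadratic function of $a$ with Hessian $C_*$ and gradient $g$. The gradient vanishes at $a_*=M_*^\top x_0$. The conditional excess loss is therefore
$$\phi:=\tfrac12g^\top C_*^{-1}g=\tfrac12(a-a_*)^\top C_*(a-a_*),$$
and taking expectations finishes the proof. ∎

We use the following facts about nonzero positive semidefinite quadratic forms $q,\chi$ in a standard Gaussian vector. The ratio $q/\mathbb Eq$ is a convex combination of $\chi_1^2$ variables, so for $p\ge1$,
$$\mathbb E\,e^{q/(4\mathbb Eq)}\le\sqrt2,\qquad \|q\|_{L^2}\le\sqrt3\,\mathbb Eq,\qquad\|q\|_{L^p}\le2p\,\mathbb Eq.\tag{4}$$
In particular, $\mathbb E[q\chi]\le3\,\mathbb Eq\,\mathbb E\chi$. For convex decreasing $\psi\ge0$, Jensen's inequality under the density $q/\mathbb Eq$ then gives
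$$\mathbb E[q\,\psi(\chi)]\ge\psi(3\mathbb E\chi)\,\mathbb Eq.\tag{5}$$

In the rest of this appendix, $R\ge\max\{1,\operatorname{Tr}S,\operatorname{Tr}\Sigma\}$.

**Lemma A.1.** *For every $h\ge2$, $\ \mathcal E(S)\le4nR\,\big(Q(S)\log h+R/h\big)$.*

*Proof.* On the event $\operatorname{Tr}(XSX^\top)\le8nR\log h$ we have $\|C\|\le16nR\log h$. There,
$$\phi\le\tfrac12\|g\|^2\le8nR\log h\cdot g^\top C^{-1}g,$$
so this event contributes at most $4nR\,Q\log h$. By (4), its complement has probability at most $\sqrt2/h^2$.

The singular values of $C^{-1}XS^{1/2}$ are at most $1/2$, so $\|a\|^2\le x_0^\top Sx_0/4$. The conditional loss is $\frac12(z^\top\Sigma z+\|a\|^2+1)$, and its minimum is at least $1/2$. Therefore
$$\phi\le x_0^\top\Sigma x_0+\tfrac18\big(1+2\operatorname{Tr}(X\Sigma X^\top)\big)\,x_0^\top Sx_0 .$$
By (4) and independence, $\|\phi\|_{L^2}\le3nR^2$. By Cauchy–Schwarz, the complement contributes at most $4nR^2/h$. ∎

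The law of the inputs is rotation invariant. We may therefore work in an orthonormal eigenbasis $e_1,\dots,e_d$ of $S$, with eigenvalues $s_1,\dots,s_d$.

**Lemma A.2.** *In this basis, $\Sigma_{ij}G_{ij}\le0$ for all $i\ne j$.*

*Proof.* Let $O$ be a diagonal sign matrix. The map $(X,x_0)\mapsto(XO,Ox_0)$ preserves the law of the inputs, fixes $C$, and sends $z$ to $Oz$. Hence $\mathcal B_S(O\Delta O,O\Delta'O)=\mathcal B_S(\Delta,\Delta')$.

Put $E_{kl}=e_ke_l^\top+e_le_k^\top$. Averaging over $O$ shows, for $i\neq j$, that $\mathcal B_S(E_{ij},E_{kl})=0$ unless $\{k,l\}=\{i,j\}$. Since $S$ is diagonal, Lemma 3.1 gives
$$2G_{ij}=\mathcal B_S(E_{ij},S-\Sigma)=-\Sigma_{ij}\,\mathcal B_S(E_{ij},E_{ij}),$$
and the last factor is nonnegative. ∎

The next lemma limits how fast small eigenvalues can shrink.

**Lemma A.3.** *Let $K:=(2ndR)^{c_1}$ with $c_1$ large enough. If $S\succ0$, then $\|G\|_F\le K$ and*
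$$\langle G,S^{-1}\rangle+\langle G,S\rangle\operatorname{Tr}S^{-1}\le Kd .$$

*Proof.* We have $G=\mathbb E[zg^\top C^{-1}X+X^\top C^{-1}gz^\top]$. Moreover $\|C^{-1}\|\le1$, and the derivative of $C^{-1}$ in direction $\Delta$ is $-C^{-1}X\Delta X^\top C^{-1}$. So the integrand and its derivative are bounded by a fixed polynomial in $R$, $\|X\|_F$ and $\|x_0\|$. On $\{S\succeq0:\operatorname{Tr}S\le R\}$, it follows that $\|G\|_F\le K$, and that $G$ and
$$h_i(S):=G_{ii}+\langle G,S\rangle$$
are $K$-Lipschitz in the Frobenius norm.

We claim that $h_i\le0$ when $s_i=0$. Write $X^{(k)}$ for the $k$-th column of $X$, and $x_0^{(k)},z^{(k)}$ for coordinates. By Lemma 3.1 and $XSz=a$,
$$h_i=2\,\mathbb E[v^\top C^{-1}g],\qquad v:=z^{(i)}X^{(i)}+a .$$
Condition on all input coordinates except $\zeta:=(x_0^{(i)},X^{(i)})$. As $s_i=0$, this fixes $C$, $a$, and $z^{(l)}$ for $l\ne i$. The coordinate $z^{(i)}=x_0^{(i)}-a^\top X^{(i)}$ is linear in $\zeta$. Thus $v$ is even in $\zeta$ and has conditional mean zero.

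Now $g=a-\sum_{k,l}\Sigma_{kl}X^{(k)}z^{(l)}$ is the sum of a constant, a linear function of $\zeta$, and $-\Sigma_{ii}v$. The first two parts do not contribute to $h_i$, so $h_i=-2\Sigma_{ii}\,\mathbb E[v^\top C^{-1}v]\le0$.

For general $S$, comparison with $S-s_ie_ie_i^\top$ gives $h_i(S)\le Ks_i$. Divide by $s_i$ and sum over $i$. ∎

## B. Proof of Theorem 4.1

Let $(\mu_j,v_j)$ be the eigenpairs of $\Sigma$. Then
$$D(S)=\sum_{i,j}(e_i^\top v_j)^2\big(\mu_j\log(\mu_j/s_i)-\mu_j+s_i\big)\ge0 .$$
Applying this to $S/2$ gives
$$\operatorname{Tr}S\le2D(S)+2\operatorname{Tr}\Sigma.\tag{6}$$
For $\delta\ge0$ and $\bar s=(s_i+s_j)/2$, the inequality $(s_i+r)(s_j+r)\le(\bar s+r)^2$ gives
$$\kappa_{ij}(\delta):=\bar s\int_\delta^\infty\frac{dr}{(s_i+r)(s_j+r)}\ \ge\ \frac{\bar s}{\bar s+\delta},\quad\text{with equality if }i=j.\tag{7}$$

The vector field $-AG$ is locally Lipschitz. While the solution exists, it solves a linear equation with coefficient $G(S_t)$. Its rank is therefore constant, and $S_t\succ0$.

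In the eigenbasis at a given time, $\dot S_{ij}=-(s_i+s_j)G_{ij}$. Also $\frac d{dt}\log S=\int_0^\infty(S+rI)^{-1}\dot S(S+rI)^{-1}dr$. Hence
$$\frac{d}{dt}D=-2\langle G,S\rangle+2\sum_{i,j}\kappa_{ij}(0)\Sigma_{ij}G_{ij}\le-2\langle G,S-\Sigma\rangle=-2Q,$$
by (7) and Lemma A.2. By (6), $\operatorname{Tr}S_t\le R$, so the solution is global. Moreover $\int_0^\infty Q\,dt\le D(S_0)/2\le R/4$.

The excess risk does not increase along the flow, so $\mathcal E(S_t)$ is at most its average over $[0,t]$. Lemma A.1 with $h=t$ gives the stated rate.

Finally, every limit point $S$ has $\mathcal E(S)=0$. By Lemma 3.1 and continuity, $X(S-\Sigma)z=0$ for all $X$ and $x_0$. Replace $X$ by $\epsilon X$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $X(S-\Sigma)x_0=0$ for all $X$ and $x_0$, so $S=\Sigma$. ∎

## C. Proof of Theorem 5.1

We follow a smoothed version of $D$, together with a second potential that keeps the spectrum of $S_t$ above the smoothing level. The first lemma is a one-step bound whose coefficients grow only logarithmically as that level decreases.

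**Lemma C.1.** *Let $\operatorname{Tr}S,\operatorname{Tr}\Sigma\le R$, $\delta>0$ and $\Lambda:=\log(1+R/\delta)$. With $\Omega_r:=(S+rI)^{-1}$, define*
$$J:=\frac12\int_\delta^\infty(S\Omega_r\Sigma\Omega_r+\Omega_r\Sigma\Omega_rS)\,dr,\qquad N:=\int_\delta^\infty S\Omega_r\Sigma\Omega_rS\,\frac{dr}r\succeq0 .$$
*Then $\|J\|_*\le\Lambda R$ and $\operatorname{Tr}N\le\Lambda R$. For every symmetric $F$ and $S_+=(I-F)S(I-F)$,*
$$D(S_++\delta I)\le D(S+\delta I)-2\langle F,S-J\rangle+\langle F^2,S+N\rangle .\tag{8}$$
*If $S\succ0$, then also*
$$\langle G,S-J\rangle\ge Q(S)-\delta RK\operatorname{Tr}S^{-1}.\tag{9}$$

*Proof.* We have $\|S\Omega_r\|\le R/(R+r)$, $\|\Omega_r\|\le1/r$ and $\int_\delta^\infty\frac{R\,dr}{(R+r)r}=\Lambda$. These give the two norm bounds.

For any vector $v$, the formula for the value of ridge regression gives
$$v^\top(S_++rI)^{-1}v=\min_w\ \|w\|^2+\tfrac1r\|v-(I-F)S^{1/2}w\|^2 .$$
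Choose $w=S^{1/2}\Omega_rv$. The residual is then $r\Omega_rv+FS\Omega_rv$, so
$$v^\top(S_++rI)^{-1}v\le v^\top\Omega_rv+2v^\top\Omega_rFS\Omega_rv+\tfrac1r\|FS\Omega_rv\|^2 .$$
Sum over the columns $v$ of $\Sigma^{1/2}$, and integrate using
$$\log(S+\delta I)-\log(S_++\delta I)=\int_\delta^\infty\big((S_++rI)^{-1}-\Omega_r\big)dr .$$
Adding $\operatorname{Tr}S_+=\operatorname{Tr}S-2\langle F,S\rangle+\langle F^2,S\rangle$ gives (8).

In the eigenbasis of $S$, $J_{ij}=\kappa_{ij}(\delta)\Sigma_{ij}$. Thus
$$\langle G,S-J\rangle=Q-\sum_{i,j}(\kappa_{ij}(\delta)-1)\Sigma_{ij}G_{ij}.$$
By (7), the terms with $\kappa_{ij}(\delta)>1$ are off-diagonal, so they are nonpositive by Lemma A.2. In the other terms, (7) gives $|\kappa_{ij}(\delta)-1|\le\delta\operatorname{Tr}S^{-1}$. Their sum is at most $\delta\operatorname{Tr}S^{-1}\|\Sigma\|_F\|G\|_F$, which proves (9). ∎

The second lemma shows that the stochastic terms in (8) cost only one factor of $d$.

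**Lemma C.2.** *Assume (3). Let $R\ge\max\{1,B^2,\operatorname{Tr}S\}$, $p\ge2$, and $W:=c_2p^4n^2R^2$ with $c_2\ge1$ large enough. For fixed symmetric $Y$ and fixed $Y'\succeq0$,*
$$\big\|\|\hat G\|\big\|_{L^p}\le dW,\qquad\|\langle\hat G,Y\rangle\|_{L^p}\le\sqrt d\,W\|Y\|_F,\qquad\|\langle\hat G^2,Y'\rangle\|_{L^p}\le dW^2\operatorname{Tr}Y' .$$

*Proof.* Let $Z$ have rows $x_0^\top,\dots,x_n^\top$, and put $\bar y=(y_0,y)$, $b=(1,-a)$ and $b'=(0,C^{-1}y)$. Then $\hat G=Z^\top\Theta Z$ with $\Theta=-(b^\top\bar y)(bb'^\top+b'b^\top)$, and
$$\|\Theta\|\le2\|b\|^2\|\bar y\|^2\le2\big(1+\tfrac14x_0^\top Sx_0\big)\|\bar y\|^2 .$$
Given $\theta$, the vector $\bar y$ is $\mathcal N(0,(1+\|\theta\|^2)I_{n+1})$. By (3), the $L^p$ norm of $\|\theta\|^2$ is at most $2pB^2$. So (4) and Hölder's inequality bound the $L^p$ norm of $\|\Theta\|$ by $cp^3nR^2$, for every $p\ge2$.

The three quantities in the lemma are pointwise at most
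$$\|\Theta\|\|Z\|_F^2,\qquad\|\Theta\|\|Z\|_F\|ZY\|_F,\qquad\|\Theta\|^2\|Z\|_F^2\|ZY'^{1/2}\|_F^2 .$$
For any fixed matrix $H$, (4) bounds the $L^p$ norm of $\|ZH\|_F^2$ by $4pn\|H\|_F^2$. Hölder's inequality completes the proof. ∎

**Parameters.** Take $R$ from the theorem and $K$ from Lemma A.3, and set
$$p=\log\frac{T+3}\gamma,\qquad\beta=KdT+\operatorname{Tr}S_0^{-1},\qquad U=\beta e^{R+9},\qquad\delta=\frac1{dURKT}.$$
Then $2\le p\le c\Gamma$ and $1\le\Lambda\le c\Gamma$. For small enough $c_0$, the assumption on $\eta$ implies
$$\eta\le\big(8e\sqrt{pdT}\,W\Lambda R\big)^{-1}\le1.\tag{10}$$

Let $\tau$ be the first $t$ at which $\operatorname{Tr}S_t>R$ or $\operatorname{Tr}S_t^{-1}>U$, where the latter trace is infinite for singular $S_t$. By (6), $\tau\ge1$. For $t<\tau$, let $G_t=G(S_t)$, let $J_t,N_t$ be as in Lemma C.1, and put $V_t=S_t^{-1}/\operatorname{Tr}S_t^{-1}$. These matrices depend only on earlier episodes, and
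$$\|S_t-J_t\|_*\le2\Lambda R,\qquad\|S_t+V_t\|_*\le2\Lambda R,\qquad\operatorname{Tr}(S_t+N_t+8V_t)\le3\Lambda R .$$

**Step 1: the noise.** We claim that, with probability at least $1-\gamma$, the following hold for all $s\le\min\{\tau,T\}$ and for both $Y_t=S_t-J_t$ and $Y_t=S_t+V_t$:
$$\max_{t<s}\eta\|\hat G_t\|\le\frac12,\qquad\Big|\eta\sum_{t<s}\langle\hat G_t-G_t,Y_t\rangle\Big|\le1,\qquad\eta^2\sum_{t<s}\langle\hat G_t^2,S_t+N_t+8V_t\rangle\le1.\tag{11}$$
Set all terms with $t\ge\tau$ to zero, and apply Lemma C.2 conditionally on the past.

- Each $\eta\|\hat G_t\|$ has $L^p$ norm at most $\eta dW$.
- The last sum, taken up to $T$, has $L^p$ norm at most $3\eta^2TdW^2\Lambda R$. Its terms are nonnegative.
- The middle sums are martingales. Martingale differences satisfy $\|\sum_t\Delta_t\|_{L^p}^2\le(p-1)\sum_t\|\Delta_t\|_{L^p}^2$ (Rio, 2009). With Doob's inequality, the maximum over $s$ has $L^p$ norm at most $8\eta\sqrt{pdT}\,W\Lambda R$.

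A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. A union bound over these $T+3$ variables, with (10) and $T\ge d$, proves the claim. The rest of the proof is deterministic given (11).

**Step 2: the entropy.** Fix $s\le\min\{\tau,T\}$. Sum (8) over $t<s$ with $F=\eta\hat G_t$. Using (9), (11) and $D(S_0+\delta I)\le D(S_0)+d\delta$, we get
$$D(S_s+\delta I)+2\eta\sum_{t<s}Q(S_t)\le D(S_0)+d\delta+2\eta T\delta RKU+3\le D(S_0)+6.\tag{12}$$
By (6), $\operatorname{Tr}S_s\le R$.

**Step 3: the smallest eigenvalue.** Let $\Psi_t:=\log\operatorname{Tr}S_t^{-1}-\operatorname{Tr}S_t$. For $|x|\le1/2$ we have $(1-x)^{-2}\le1+2x+8x^2\le4$. By (2) and (11), for $t<s$ the matrix $S_{t+1}$ is invertible, $\operatorname{Tr}S_{t+1}^{-1}\le4\operatorname{Tr}S_t^{-1}$, and
$$\Psi_{t+1}\le\Psi_t+2\eta\langle\hat G_t,V_t+S_t\rangle+8\eta^2\langle\hat G_t^2,V_t\rangle .$$
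Lemma A.3 gives $\langle G_t,V_t+S_t\rangle\le Kd/\operatorname{Tr}S_t^{-1}$.

Let $s'\le s$ be the last index with $\operatorname{Tr}S_{s'}^{-1}\le\beta$. If $s'=s$, then $\operatorname{Tr}S_s^{-1}\le U$. Otherwise $\Psi_{s'+1}\le\log(4\beta)$, and summing over $s'<t<s$ with (11) gives
$$\Psi_s\le\log(4\beta)+2\eta TKd/\beta+4+1\le\log\beta+9 .$$
Since $\operatorname{Tr}S_s\le R$, we again have $\operatorname{Tr}S_s^{-1}\le U$.

**Step 4: the risk.** Steps 2 and 3 show that no $s\le\min\{\tau,T\}$ equals $\tau$. Hence $\tau>T$. Inequality (12) at $s=T$ gives $\frac1T\sum_{t<T}Q(S_t)\le R/(4\eta T)$. Lemma A.1 with $h=T$, together with $\eta\le1$, gives the stated bound. ∎

## D. Proof of Theorem 5.2

We apply Fano's inequality to a packing of subspaces, as is standard in subspace estimation (Cai et al., 2013; Tripuraneni et al., 2021). Let $k=\lceil4\sqrt{T/d}\rceil$, so that $4\le k\le5\sqrt{T/d}\le d/2$.

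For $k\le d/2$, covering the rank-$k$ orthogonal projections by Frobenius balls of radius $\epsilon\sqrt k$ takes at least $(c/\epsilon)^{k(d-k)}$ balls (Pajor, 1998). So there is a set $\mathcal P$ of such projections with
$$\log|\mathcal P|\ge dk,\qquad \|P-P'\|_F^2\ge c_3k\quad\text{for distinct }P,P'\in\mathcal P .$$
Assign to $P$ the task distribution $\mathcal N(0,\Sigma_P)$ with $\Sigma_P=P/(nk)$.

**Information.** Given the $n+1$ inputs $Z$ of an episode, its labels are $\mathcal N(0,I+H)$ with $H=Z\Sigma_PZ^\top$. Compare this law with $\mathcal N(0,(1+1/n)I)$. The Kullback–Leibler divergence is $\frac12\sum_j(\mu_j-\log(1+\mu_j))$, where $\mu_j\ge-1/2$ are the eigenvalues of $(H-I/n)/(1+1/n)$. In this range, $\mu-\log(1+\mu)\le\mu^2$. The expected divergence is therefore at most
$$\tfrac12\mathbb E\|H-I/n\|_F^2=\frac{(n+1)(n+2)}{2n^2k}\le\frac3k .$$
For $P$ uniform on $\mathcal P$, Fano's inequality shows that every estimate of $P$ from $T$ episodes errs with probability at least
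$$1-\frac{3T/k+\log2}{dk}\ge\frac12.\tag{13}$$

**Separation.** Let $C_P,M_P$ be the values of $C,M$ at $S=\Sigma_P$. The Bayes predictor is $f_P=x_0^\top M_Py$, and the excess risk of $f$ is $\mathcal E_P(f)=\frac12\mathbb E_P(f-f_P)^2$.

Fix $P\ne P'$ and put $\chi=\operatorname{Tr}(X(\Sigma_P+\Sigma_{P'})X^\top)$, so that $\mathbb E\chi=2$. We have $I\preceq C_P\preceq(1+\chi)I$ and $\det C_P\le e^\chi$, and likewise for $P'$. Under both hypotheses, the density of $y$ given $X$ is thus at least $e^{-\chi/2}$ times the standard Gaussian density. For every $f$, it follows that
$$\mathcal E_P(f)+\mathcal E_{P'}(f)\ge\tfrac14\mathbb E\big[e^{-\chi/2}\|M_P-M_{P'}\|_F^2\big].$$

Let $q=\|(I-P')PX^\top\|_F^2$, so that $\mathbb Eq=\frac n2\|P-P'\|_F^2$. Since $(I-P')M_{P'}=0$,
$$\|M_P-M_{P'}\|_F^2\ge\|(I-P')M_P\|_F^2\ge\frac{q}{n^2k^2(1+\chi)^2}.$$
Using (5), we get
$$\mathcal E_P(f)+\mathcal E_{P'}(f)\ge\frac{\mathbb E[qe^{-3\chi}]}{4n^2k^2}\ge\frac{e^{-18}c_3}{8nk}.$$

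Given the algorithm's output $\hat f$, estimate $P$ by a minimizer of $\mathcal E_{P'}(\hat f)$ over $P'\in\mathcal P$. Whenever this estimate is wrong, $\mathcal E_P(\hat f)$ is at least half of the last bound. By (13) and $k\le5\sqrt{T/d}$, the theorem follows. ∎

## E. Proofs of Corollaries 5.3 and 5.4

**Proof of Corollary 5.3.** Let $\Pi$ be an orthogonal projection and let $\operatorname{Tr}S\le R$. We have $I\preceq C\preceq(1+\operatorname{Tr}(XSX^\top))I$. With (5), this gives
$$\frac{n\|\Pi S\|_F^2}{(4nR)^2}\le\mathbb E\|\Pi M\|_F^2\le n\|\Pi S\|_F^2 .$$
The same holds for $\Sigma$ and $M_*$. By Lemma 3.1, $\mathbb E\|M-M_*\|_F^2\le2\mathcal E(S)$. The triangle inequality now gives
$$\|\Pi S\|_F\le4nR\Big(\|\Pi\Sigma\|_F+\sqrt{2\mathcal E(S)/n}\Big),$$
and also the inequality with $\|\Pi S\|_F$ and $\|\Pi\Sigma\|_F$ exchanged.

The first inequality, with $\Pi=\Pi_*$, yields $\|\Pi_*S_t\|_F^2\le32nR^2\mathcal E(S_t)$. Among projections of rank $d-k$, the projection $\Pi_t$ minimizes $\operatorname{Tr}(\Pi S_t^2)$, so $\|\Pi_tS_t\|_F\le\|\Pi_*S_t\|_F$. The second inequality, with $\Pi=\Pi_t$, finishes the proof. ∎

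**Proof of Corollary 5.4.** Put $\omega=\|\Xi-I\|$. Let $G^\Xi$ and $\mathcal L^\Xi$ be the means of $\hat G$ and $\ell$ under the new input law, and keep $G,\mathcal L,\mathcal E$ for the isotropic law. The conditional argument in Lemma 3.1 shows that $\Sigma$ also minimizes $\mathcal L^\Xi$.

Fix $S$ with $\operatorname{Tr}S\le R$ and a unit vector $v$. Both $\ell$ and $v^\top\hat Gv$ depend on the episode only through the triple $(Zv,ZS^{1/2},\bar y)$. As $\|C^{-1}\|\le1$, their gradients with respect to this triple are bounded by a fixed polynomial in its Euclidean norm.

Couple the two laws by replacing $Z$ with $Z\Xi^{1/2}$, keeping $\theta$ and the noises. The triple moves by $O(\omega\sqrt{nR})$ in $L^2$. Under either law, its norm is $O(\sqrt{nR})$ in every fixed $L^p$. The mean value theorem and Cauchy–Schwarz give
$$\|G^\Xi(S)-G(S)\|+|\mathcal L^\Xi(S)-\mathcal L(S)|\le\omega(2nR)^{c_4}.\tag{14}$$

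Since $\|\Xi\|\le2$, Lemma C.2 still holds with a larger constant. Repeat Step 1 of Appendix C with the martingales centered at $G^\Xi(S_t)$. If the exponent $c$ in the step size is large enough, they are bounded by $1/2$. By (14), recentering them at $G_t$ costs at most $2\eta T\omega(2nR)^{c_4}\Lambda R$. This is at most $1/2$ for large $c$, because $\eta T\omega\le\Gamma(2n\Gamma)^{-c}$.

Thus (11) holds as written, and Steps 2–4 bound the average of $\mathcal E(S_t)$. Applying (14) at $S_t$ and at $\Sigma$ transfers this bound to $\mathcal L^\Xi(S_t)-\mathcal L^\Xi(\Sigma)$. ∎
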